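\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\prob}{Probability}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\tr}{tr}
\newcommand{\I}{\mathcal I}
\newcommand{\J}{\mathcal J}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{algorithm}{Algorithm}[section]
\newtheorem{example}{Example}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{Cross-Approximation at Sublinear Cost: a Smoothed Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cross-Approximation ({\em C-A}) iterations compute Low Rank Approximation ({\em LRA}) of a matrix from a few of its rows and columns. They fail on worst case inputs and yet succeed in practice. For unstructured matrices the known explanations assume incoherent singular vectors, and most of their error bounds grow as a power of the matrix size.

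We prove that a small random relative perturbation turns {\em every} matrix into a good input for C-A. We need no incoherence and no gap in the singular values, and the iterations may start from any linearly independent columns. For a perturbation of level $\epsilon$, one loop of the classical algorithm is likely to output a rank-$r$ approximation whose entrywise error is optimal up to a polynomial in $r$, $1/\epsilon$, and the logarithm of the matrix size. One loop with oversampling reaches the optimal Frobenius error within a factor of $1+\eta$ by reading $(r+\epsilon^{-2})/\eta^2$ rows and columns, up to logarithmic factors. Randomized C-A iterations reach the factor $O(r)$ of the Zamarashkin--Osinsky existence theorem in a number of loops that does not depend on the matrix size.

The same results hold for Gaussian matrices with arbitrary unknown row and column covariances, on which all sampling schemes fixed in advance fail.
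\end{abstract}

\section{Introduction}\label{sintro}

{\bf 1.1. Background for {\em C-A}.}
An algorithm for Low Rank Approximation ({\em LRA}) of an $m\times n$ matrix $M$ runs at {\em sublinear cost} if it uses much fewer than $mn$ entries and flops. The best known algorithms of this kind are Cross-Approximation ({\em C-A}) iterations \cite{T00,GOSTZ10}. They read $r$ columns, select $r$ rows that interpolate these columns well, read these rows, select new columns, and so on.

No such algorithm can succeed on all inputs, because a single large entry can hide among the unread ones. Luan, Pan, Svadlenka, and Zhao \cite{LPSZ} ask why such failures are rare in practice, and they propose a {\em dual} study, where the algorithm is fixed and the input is random. For a fixed sketch with $l$ columns and two models of input with a random right singular space, they prove that the error is likely to be within factors of $\sqrt{1+16n/l}$ and $\sqrt{1+100n/l}$ from optimal.

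This leaves open whether the error can be close to optimal, and it does not explain the benefit of alternation. In those models the right singular space is incoherent, that is, spread over all coordinates, and so fixed columns serve well. The point of C-A, however, is that it finds the few rows and columns that matter.

\medskip\noindent
{\bf 1.2. Dual and smoothed {\em C-A} algorithms.}
We move the randomness from the outer factors of the input to its core. Let
\begin{equation}\label{eqmodel}
M=A(\Gamma_0+G)B,\qquad \|\Gamma_0\|_2\le\mu,
\end{equation}
where $G$ is a Gaussian matrix and the constant matrices $A$, $B$, and $\Gamma_0$ are otherwise {\em arbitrary and unknown to the algorithm}. We call $M$ a {\em core-Gaussian matrix with bias} $\mu$.

For $\mu=0$ this class contains the factor-Gaussian matrices of \cite{LPSZ} (after conditioning on one factor, in the two-sided case). It also contains the values, on any grid, of any centered Gaussian random function of two variables with a separable covariance.

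For $\mu=1/\epsilon$ it contains a small perturbation of every matrix. Namely, given the compact SVD $M_0=U\Sigma V^T$, write
\begin{equation}\label{eqsmooth}
M=M_0+\epsilon\,U\Sigma^{1/2}G\Sigma^{1/2}V^T .
\end{equation}
Thus our study is a {\em smoothed analysis} in the sense of \cite{ST04,SST06}. White noise would not suit this purpose because it destroys the decay of the singular values. Perturbation (\ref{eqsmooth}) is a Gaussian version of the relative perturbations of \cite{VS93}. It keeps the row and column spaces of $M_0$, and it keeps the optimal error small (see Remark \ref{resmall}).

The following results hold with a probability arbitrarily close to 1, and the initial columns only need to be linearly independent.

{\bf Main result 1} (Thm. \ref{thloop}). One loop of the classical deterministic C-A algorithm, which reads $r$ rows and $2r$ columns, outputs a rank-$r$ approximation whose largest entrywise error is within a factor of
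$$O\Big(r^{11/2}\big(\mu+\sqrt{r\log(mn)}\,\big)^3\Big)$$
from the minimum over all rank-$r$ matrices.

{\bf Main result 2} (Thm. \ref{threl}). One C-A loop with random oversampling outputs a rank-$r$ approximation whose Frobenius error is within a factor of $1+\eta$ from optimal. It reads
$$O\big((r+\mu^2+\log m)\,\eta^{-2}\log (r+1)\big)$$
rows and columns.

{\bf Main result 3} (Thm. \ref{thmix}). Let every C-A step choose its $r\times r$ submatrix at random, with a probability proportional to the squared determinant. Then the iterations approach their limit distribution in a number of loops that is {\em independent of $m$, $n$, $A$, and $B$} and is polynomial in $r$ for a fixed $\mu$. From then on the Frobenius error is within a factor of $O(r)$ from optimal.

These results share one mechanism. Any independent columns of $M$ span the range of a shifted Gaussian sketch of $A$, even where they approximate $M$ very poorly. Hence the first step finds rows that are good for $A$. These rows in turn form a sketch of $B$, and so the second step finds columns that are good for $B$. The output error is governed by the product of the two residuals, and so is the optimal error. The main technical obstacle is that the second sketch depends on the first one.

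\medskip\noindent
{\bf 1.3. Quality of our bounds.}
Appendix \ref{shard} shows that two features of our results are necessary.

(i) Adaptive choice of the entries is necessary. Already for $\mu=0$ and $r=1$, every algorithm that fixes $o(mn)$ positions in advance has an unbounded error ratio on the class (\ref{eqmodel}). This applies to uniform sampling and to Ultrasparse sketching.

(ii) Polynomial dependence on $\mu=1/\epsilon$ is necessary. The classical iterations can lose a factor of order $\mu^2$, and every algorithm with a small error ratio must read at least order of $\mu$ rows and columns on some inputs.

We also have some limitations. We assume exact arithmetic (cf. Remark \ref{reinexact}), report no numerical tests, and have not optimized the exponents; the one in Main result 3 is large. Main results 1 and 2 are polynomial in $r$ and $\mu$ jointly, but Main result 3 is polynomial in each of them only when the other is fixed. For deterministic iterations continued beyond the first loop our bound stays polylogarithmic in $mn$ but has an exponent proportional to $r$ (see Cor. \ref{coall}).

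\medskip\noindent
{\bf 1.4. Related work.}
A submatrix of globally maximal volume defines an LRA whose entrywise error is within a factor of $(r+1)^2$ from optimal \cite{GT11}. Zamarashkin and Osinsky \cite{ZO18} prove that some submatrix yields the factor $r+1$ under the Frobenius norm, and Cortinovis and Kressner \cite{CK20} compute such a submatrix by using the whole input. The recent convergence results for greedy and randomly pivoted LU \cite{G26,GW26} rely on pivots chosen with global information about the residual.

Chiu and Demanet \cite{CD13} analyze uniform sampling and a single C-A step, assuming that at least one singular space is incoherent. Cortinovis and Ying \cite{CY25} allow sparse vectors in a low rank factorization if each of them is paired with an incoherent one. The paper \cite{PLSZ} covers CUR approximation of perturbed two-sided factor-Gaussian matrices. The spectral error bounds of all three papers grow as powers of the matrix size. Osinsky \cite{O17} analyzes the actual C-A iterations for $r=1$, a random singular vector, and a small perturbation. Zamarashkin and Osinsky \cite{ZO21} estimate the average error of volume-based approximations for random, and hence incoherent, singular vectors. Near-optimal LRA at sublinear cost is known for special classes such as positive semidefinite matrices \cite{MW17}.

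We know of no earlier smoothed analysis of C-A. Our model does not contain all of the above ones: \cite{LPSZ,CD13,CY25} admit an adversarial additive perturbation, whereas we randomize the trailing part of the input too. In return, both singular spaces can be arbitrarily coherent.

We borrow the oblique projection behind \cite[Thm. 9.1]{HMT11}, the estimate of \cite{SST06} for the inverse of a shifted Gaussian matrix, and the sampling theorems of \cite{CMM17,DMM08}. In particular, the new part of Main result 2 is Thm. \ref{thlev}, which supplies the sampling probabilities. The proof of Main result 3 adapts the standard warm start and minorization arguments for Markov chains.

\medskip\noindent
{\bf 1.5. Organization of the paper.}
Sec. \ref{sback} contains definitions and our input model. We specify three C-A algorithms in Sec. \ref{salg}, derive deterministic error bounds in Sec. \ref{sdet}, and prove the main results in Sec. \ref{sdual}. Appendices \ref{sgauss} and \ref{ssample} state the known estimates that we use, and Appendix \ref{shard} lists hard inputs.

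\section{Background on matrix computations}\label{sback}

\subsection{Definitions}

All matrices are real, and $c,c_0,c_1,c_2$ denote positive absolute constants.

\begin{itemize}
\item $|x|$ is the Euclidean norm of a vector. $\|\cdot\|_2$ and $\|\cdot\|_F$ are the spectral and Frobenius norms, and $\|X\|_{\max}:=\max_{i,j}|x_{i,j}|$. We write $X\preceq Y$ if $Y-X$ is positive semidefinite.

\item $\tau_{\max}(M)$ and $\tau_F(M)$ are the minima of $\|M-X\|_{\max}$ and $\|M-X\|_F$ over all matrices $X$ of rank at most $r$. Thus $\tau_F^2(M)=\sum_{j>r}\sigma_j^2(M)$.

\item $\vol(X)$ is the product of the $\min\{k,l\}$ singular values of a $k\times l$ matrix $X$.

\item $M_{\I,:}$, $M_{:,\J}$, and $M_{\I,\J}$ are the submatrices defined by a row set $\I$ and a column set $\J$. A nonsingular $r\times r$ {\em generator} $M_{\I,\J}$ defines the {\em cross approximation}
$$M^{\I,\J}:=M_{:,\J}M_{\I,\J}^{-1}M_{\I,:}.$$

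\item For $h\ge1$, a set $\I$ of $r$ rows is {\em $h$-dominant} in an $m\times r$ matrix $X$ if $X_{\I,:}$ is nonsingular and $\|XX_{\I,:}^{-1}\|_{\max}\le h$. Transposition defines $h$-dominant column sets.

\item The $i$th {\em leverage score} of $X$ is $|Pe_i|^2$, where $P$ is the orthogonal projector onto the range of $X$. These scores sum to $\rank(X)$.

\item For $\lambda>0$, the {\em ridge leverage score} of the $i$th row $x_i^T$ of $X$ is
\begin{equation}\label{eqridge}
\ell_i(X,\lambda):=x_i^T(X^TX+\lambda I)^{-1}x_i=\min_z\Big(|z|^2+\frac1\lambda|x_i-X^Tz|^2\Big).
\end{equation}
It is nonincreasing in $\lambda$ and never exceeds the leverage score. The sum of these scores is $d(X,\lambda):=\sum_j\sigma_j^2(X)/(\sigma_j^2(X)+\lambda)$.
\end{itemize}

\subsection{Gaussian and core-Gaussian matrices}

A {\em Gaussian matrix} has independent standard normal entries. If $G$ is Gaussian and constant matrices $V$ and $W$ have orthonormal columns, then $V^TGW$ is Gaussian, and $GW$ is independent of $G(I-WW^T)$. We ignore events of probability 0.

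\begin{definition}\label{defcore} {\rm [Core-Gaussian matrices.]}
Let $A\in\R^{m\times p}$, $B\in\R^{q\times n}$, and $\Gamma_0\in\R^{p\times q}$ be constant, let $\|\Gamma_0\|_2\le\mu$, and write $\Gamma:=\Gamma_0+G$ for a Gaussian matrix $G$. Then $M=A\Gamma B$ is {\em core-Gaussian with bias} $\mu$. A constant column set $\J_0$ is {\em admissible} if
$$\rank(M_{:,\J_0})=\min\{|\J_0|,\rank(M)\}.$$
\end{definition}

Admissibility does not depend on $G$ because $\rank(M_{:,\J})=\min\{\rank(A),\rank(B_{:,\J})\}$. For (\ref{eqsmooth}) take $A=\epsilon U\Sigma^{1/2}$, $B=\Sigma^{1/2}V^T$, and $\Gamma_0=I/\epsilon$. Then every linearly independent set of columns of $M_0$ is admissible.

\begin{remark}\label{resmall}
For (\ref{eqsmooth}) we have $\E\|M-M_0\|_F^2=\epsilon^2(\tr\Sigma)^2$, which does not involve $m$ or $n$. To bound the optimal error, partition $\Sigma$ and $G$ after their first $r$ rows and columns. Then $\tau_F(M)$ is at most the Frobenius norm of the Schur complement
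$$\Sigma_2+\Sigma_2^{1/2}\big(\epsilon G_{22}-\epsilon^2G_{21}(I+\epsilon G_{11})^{-1}G_{12}\big)\Sigma_2^{1/2}.$$
Fix $G_{11}$ such that $\|\epsilon G_{11}\|_2\le1/2$, which is likely where $\epsilon\sqrt r$ is small. Then the expected squared norm of the second term is at most $\epsilon^2(1+4r\epsilon^2)(\tr\Sigma_2)^2$. Hence it is likely that
$$\tau_F(M)\le\tau_F(M_0)+O(\epsilon)\sum_{j>r}\sigma_j(M_0).$$
This is $(1+O(\epsilon))\tau_F(M_0)$ if the singular values decay at a fixed geometric rate.
\end{remark}

\section{{\em LRA} by means of {\em C-A}: three algorithms}\label{salg}

\begin{algorithm}\label{algloop} {\rm [A classical C-A loop.]}
\begin{description}
\item[{\sc Input:}] An $m\times n$ matrix $M$ and a target rank $r$.
\item[{\sc Output:}] A cross approximation $M^{\I,\J}$, in factored form.
\item[{\sc Initialization:}] Fix $h\ge1$ and a set $\J_0$ of $r$ columns.
\item[{\sc Computations:}] \hfill
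\begin{enumerate}
\item Read $M_{:,\J_0}$ and, by using only this matrix, compute its $h$-dominant row set $\I$.
\item Read $M_{\I,:}$ and compute its $h$-dominant column set $\J$.
\item Read $M_{:,\J}$ and output it together with $M_{\I,\J}^{-1}M_{\I,:}$.
\end{enumerate}
\end{description}
\end{algorithm}

\begin{algorithm}\label{algover} {\rm [A C-A loop with oversampling.]}
\begin{description}
\item[{\sc Input:}] As in Alg. \ref{algloop}.
\item[{\sc Output:}] Matrices $X\in\R^{m\times r}$ and $Z\in\R^{n\times r}$ defining an LRA $XZ^T$.
\item[{\sc Initialization:}] Fix integers $l,k_1,k_2\ge r$ and a set $\J_0$ of $l$ columns.
\item[{\sc Computations:}] \hfill
\begin{enumerate}
\item Read $M_{:,\J_0}$ and compute its leverage scores $w_1,\dots,w_m$.
\item Draw $k_1$ rows of $M$ independently, the $i$th row with a probability $p_i$ proportional to $w_i$, and scale them by $(k_1p_i)^{-1/2}$. Compute the matrix $Z$ of the $r$ top right singular vectors of this sample.
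\item Draw $k_2$ columns of $I_n$ independently, the $j$th column with the probability $q_j=|Z_{j,:}|^2/r$, and scale them by $(k_2q_j)^{-1/2}$ to form a matrix $S$. Output $Z$ and $X=MS(Z^TS)^+$.
\end{enumerate}
\end{description}
\end{algorithm}

\begin{algorithm}\label{algrand} {\rm [Randomized C-A iterations.]}
\begin{description}
\item[{\sc Input:}] As in Alg. \ref{algloop}.
\item[{\sc Output:}] Cross approximations $M^{\I_t,\J_t}$ for $t=1,2,\dots$.
\item[{\sc Initialization:}] Fix a set $\J_0$ of $r$ columns.
\item[{\sc Computations:}] For $t=1,2,\dots$ perform the following loop.
\begin{enumerate}
\item Draw $\I_t=\I$ with a probability proportional to $\det^2M_{\I,\J_{t-1}}$.
\item Draw $\J_t=\J$ with a probability proportional to $\det^2M_{\I_t,\J}$.
\end{enumerate}
\end{description}
\end{algorithm}

\begin{remark}\label{recost}
For a fixed $h>1$, Alg. \ref{algloop} uses $O((m+n)r^2\log(r+1))$ flops. Indeed, greedy pivoting reaches the maximal volume within a factor of $r!$ \cite{CM09}, and then each exchange of \cite{GOSTZ10} gains a factor of $h$ at the cost $O((m+n)r)$. Alg. \ref{algover} uses $O(ml^2+nk_1^2+mk_2r)$ flops. A step of Alg. \ref{algrand} is Adaptive Randomized Pivoting \cite{CK24} applied to an orthonormal basis of the current columns or rows, and it uses $O((m+n)r^2)$ flops.
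\end{remark}

\section{Deterministic output error bounds for {\em C-A}}\label{sdet}

In this section $M=A\Gamma B$, where $\rank(A),\rank(B)>r$ and $\Gamma$ is any matrix. For a set $\I$ of independent rows of $A$, let the columns of $V_\I$ form an orthonormal basis of their span. Likewise define $W_\J$ for a set $\J$ of independent columns of $B$. For $|\I|=|\J|$ we have
\begin{equation}\label{eqdet}
|\det M_{\I,\J}|=\vol(A_{\I,:})\;|\det(V_\I^T\Gamma W_\J)|\;\vol(B_{:,\J}).
\end{equation}

\subsection{A lower bound on the optimal error}

Let $\I_*$ and $\J_*$ maximize $\vol(A_{\I,:})$ and $\vol(B_{:,\J})$ over the sets of size $r$. We use these sets only in the analysis. Write
$$V_*:=V_{\I_*},\quad W_*:=W_{\J_*},\quad A':=A(I-V_*V_*^T),\quad B':=(I-W_*W_*^T)B.$$
Let $\alpha>0$ be the largest norm of a row of $A'$, and append the index of such a row to $\I_*$ to obtain $\I_+$. Likewise let $\beta>0$ be the largest norm of a column of $B'$ and define $\J_+$.

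\begin{lemma}\label{lelow}
If $H_+:=V_{\I_+}^T\Gamma W_{\J_+}$ is nonsingular, then
$$\alpha\beta\le(r+1)^2\,\|H_+^{-1}\|_2\;\tau_{\max}(M).$$
\end{lemma}

\begin{proof}
The distance from a row of $A_{\I_+,:}$ to the span of its other $r$ rows equals $\vol(A_{\I_+,:})=\alpha\vol(A_{\I_*,:})$ divided by the volume of those rows. Hence it is at least $\alpha$. Write $A_{\I_+,:}=LV_{\I_+}^T$. The column norms of $L^{-1}$ are the reciprocals of these distances, and so $\|L^{-1}\|_2\le\sqrt{r+1}/\alpha$. Likewise $B_{:,\J_+}=W_{\J_+}R$ where $\|R^{-1}\|_2\le\sqrt{r+1}/\beta$. Thus the matrix $N=M_{\I_+,\J_+}=LH_+R$ satisfies $\sigma_{r+1}(N)\ge\alpha\beta/((r+1)\|H_+^{-1}\|_2)$.

On the other hand, every $(r+1)\times(r+1)$ submatrix $N$ of $M$ can be made singular by changing each entry by at most $\tau_{\max}(M)$. Therefore
\begin{equation}\label{eqsub}
\sigma_{r+1}(N)\le(r+1)\,\tau_{\max}(M),
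\end{equation}
and the lemma follows.
\end{proof}

\subsection{The error of a {\em C-A} loop}

\begin{lemma}\label{leup}
Let Alg. \ref{algloop} output $M^{\I,\J}$. Let $F$ and $F'$ be any matrices such that the columns of $A-F$ lie in the range of $M_{:,\J_0}$ and the rows of $B-F'$ lie in the row space of $M_{\I,:}$. Then
$$\|M-M^{\I,\J}\|_{\max}\le(1+hr)^2\,\|F\Gamma F'\|_{\max}.$$
\end{lemma}

\begin{proof}
Write
$$\Pi:=I_m-M_{:,\J_0}M_{\I,\J_0}^{-1}(I_m)_{\I,:}\quad{\rm and}\quad
\Pi':=I_n-(I_n)_{:,\J}M_{\I,\J}^{-1}M_{\I,:}.$$
Then $\Pi M_{:,\J_0}=0$ and $M_{\I,:}\Pi'=0$, and so $\Pi A=\Pi F$ and $B\Pi'=F'\Pi'$. The error matrix equals $M\Pi'$. Its rows in $\I$ vanish, and so it also equals $\Pi M\Pi'=\Pi F\Gamma F'\Pi'$. By $h$-dominance, every row of $\Pi$ and every column of $\Pi'$ has 1-norm at most $1+hr$.
\end{proof}

\subsection{Two known bounds based on volume}

\begin{theorem}\label{thvol}
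Let $\rank(M)\ge r$.

(i) {\rm (Cf. \cite{GT11}.)} If no $r\times r$ minor of $M$ exceeds $\gamma|\det M_{\I,\J}|$ in absolute value, then $\|M-M^{\I,\J}\|_{\max}\le\gamma(r+1)^2\tau_{\max}(M)$.

(ii) {\rm (See \cite{ZO18}.)} Let $\pi$ be the distribution on the pairs $(\I,\J)$ of sets of size $r$ that is proportional to $\det^2M_{\I,\J}$. Then $\E_\pi\|M-M^{\I,\J}\|_F^2\le(r+1)^2\tau_F^2(M)$.
\end{theorem}

\begin{proof}
A nonzero entry $(i,j)$ of the error matrix equals $\pm\det N/\det M_{\I,\J}$ for $N=M_{\I\cup\{i\},\J\cup\{j\}}$. In case (i), Cramer's rule bounds it by $\gamma/\|N^{-1}\|_{\max}\le\gamma(r+1)\sigma_{r+1}(N)$, and we apply (\ref{eqsub}). In case (ii), each $N$ arises from at most $(r+1)^2$ generators. Hence the expected value is at most $(r+1)^2e_{r+1}/e_r\le(r+1)^2\tau_F^2(M)$, where $e_k$ is the $k$th elementary symmetric function of the squared singular values of $M$.
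\end{proof}

\section{Output error norm bounds for dual {\em C-A} algorithms}\label{sdual}

\begin{assumption}\label{assmp}
$M=A\Gamma B$ is an $m\times n$ core-Gaussian matrix with bias $\mu$, $\rank(M)>r$, the initial set $\J_0$ is admissible, and $0<\delta\le1/2$.
\end{assumption}

We lose nothing by excluding the case $\rank(M)=r$, where every nonsingular generator reproduces $M$.

\subsection{Auxiliary results}

Our first lemma handles the dependence between the two steps of a loop. Its bound does not involve the conditioning of $Z$, which will be the part of the second sketch that the first step has already exposed.

\begin{lemma}\label{lepart}
Let $Z,P\in\R^{r\times r}$ and $Q\in\R^{k\times r}$ be constant matrices such that $Z$ is nonsingular, $\rank(Q)=k$, and $P^TP+Q^TQ=I_r$. Let $N$ be the sum of a constant and a Gaussian $r\times k$ matrix. Then $H':=ZP+NQ$ is nonsingular, and
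$$\prob\{\|QH'^{-1}\|_2\ge x\}\le2.35\sqrt r/x\quad{\rm for}~x>0.$$
\end{lemma}

\begin{proof}
The claims are clear for $k=0$, so let $k\ge1$. The matrix $P$ is an isometry on $\ker Q$, and so the space $ZP(\ker Q)$ has dimension $r-k$. Let the columns of $U\in\R^{r\times k}$ form an orthonormal basis of its orthogonal complement. The matrix $U^TH'$ vanishes on $\ker Q$. Hence
$$U^TH'=N'Q\quad{\rm for}\quad N':=U^TH'Q^+=U^TZPQ^++U^TN.$$
The matrix $N'$ is the sum of a constant and a Gaussian $k\times k$ matrix and thus is nonsingular. If $H'y=0$, then $Qy=0$, whence $ZPy=0$ and $y=0$. Therefore $H'$ is nonsingular and $QH'^{-1}=N'^{-1}U^T$. Apply claim (ii) of Thm. \ref{thgauss}.
\end{proof}

\begin{lemma}\label{ledev}
Let $X$ and $Y$ be constant matrices of spectral norms at most 1 and let $t\ge0$. With a probability at least $1-\exp(-t^2/2)$, all vectors $y$ satisfy
$$\Big|\,|X\Gamma Yy|-\|X\|_F|Yy|\,\Big|\le(c_1\|Y\|_F+\mu+t+1)\,|y|,$$
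for $c_1$ of Thm. \ref{thgauss}. The same holds for $\Gamma^T$ in place of $\Gamma$.
\end{lemma}

\begin{proof}
Apply claim (iv) of Thm. \ref{thgauss} to $f(z)=|Xz|$ and $T=\{Yy:|y|\le1\}$. For a Gaussian vector $g$, obtain that the supremum of $\big|\,|XGYy|-|Yy|\,\E|Xg|\,\big|$ over $|y|\le1$ has expected value at most $c_1\|Y\|_F$. This supremum is a 1-Lipschitz function of $G$, and so claim (iii) bounds its upper tail. The variance bound of that claim shows that $\|X\|_F-1\le\E|Xg|\le\|X\|_F$. Finally, $|X\Gamma_0Yy|\le\mu|y|$.
\end{proof}

Hereafter write
\begin{equation}\label{eqzeta}
\zeta:=(r+1)\prod_{k=1}^r\Big(1+\frac{\mu^2}k\Big)\le(r+1)\min\big\{(1+\mu^2)^r,~(r+1)^{\lceil\mu^2\rceil}\big\}.
\end{equation}
Call a random variable a {\em determinant average} if it is a convex combination, with constant weights, of the variables
$$D_{\I,\J}:=\frac1{r!}\det{}^2(V_\I^T\Gamma W_\J),\qquad|\I|=|\J|=r.$$

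\begin{lemma}\label{lemom}
Write $\Lambda:=10\zeta^2$. Any three determinant averages $X$, $Y$, and $Z$, dependent or not, satisfy $\E X^2\le\Lambda^2$, $\E X^{-1/4}\le\Lambda^{1/4}$, and
$$\E\big(Z\,{\bf 1}\{X>xY\}\big)\le\phi(x):=\Lambda(\Lambda^2/x)^{1/9}\quad{\rm for}~x>0.$$
\end{lemma}

\begin{proof}
By convexity it suffices to prove the two moment bounds for $X=D_{\I,\J}$. Orthogonalize the columns of $V_\I^T\Gamma W_\J$ successively to obtain $X=\prod_{k=1}^r(\xi_k/k)$. Here $\xi_k$ is the squared distance from column $r-k+1$ to the span of the preceding columns. Given these columns, $\xi_k$ is a noncentral $\chi^2$ variable with $k$ degrees of freedom and noncentrality at most $\mu^2$. Its second moment is at most $(k+\mu^2)^2(1+2/k)$, and so $\E X^2\le\zeta^2$.

Furthermore, $\xi_k$ stochastically dominates a central $\chi^2_k$ variable. Hence the conditional mean of $(\xi_k/k)^{-1/4}$ is at most $1.721$ for $k=1$, at most $1.226$ for $k=2$, and, by Jensen's inequality, at most $(k/(k-2))^{1/4}$ for $k\ge3$. Thus $(\E X^{-1/4})^4\le20\max\{1,r(r-1)/2\}\le\Lambda$.

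Markov's and H\"older's inequalities now give
$$\prob\{X>xY\}\le x^{-2/9}(\E X^2)^{1/9}(\E Y^{-1/4})^{8/9}\le(\Lambda^2/x)^{2/9},$$
and the last claim follows from the Cauchy--Schwarz inequality.
\end{proof}

\subsection{Output errors of the classical {\em C-A} algorithm}

\begin{theorem}\label{thloop} {\rm [Errors of Alg. \ref{algloop}.]}
Under Assumption \ref{assmp} write
$$s:=15\sqrt{r+1}/\delta\quad{\rm and}\quad\theta:=\mu+2\sqrt r+\sqrt{2r\ln(10mn/\delta)}.$$
Then, with a probability at least $1-\delta$, the output of Alg. \ref{algloop} satisfies
$$\|M-M^{\I,\J}\|_{\max}\le6\,(1+hr)^2(r+1)^2(\theta s)^3\;\tau_{\max}(M).$$
\end{theorem}

\begin{proof}
{\bf The first step.} Write $W_0:=W_{\J_0}$, $\Omega:=\Gamma W_0$, and $H:=V_*^T\Omega$. The matrices $M_{:,\J_0}$ and $A\Omega$ have the same range. Define
$$F:=A-A\Omega H^{-1}V_*^T=A'-A'\Omega H^{-1}V_*^T$$
and notice that $F\Omega=0$. Let $f_i^T$ and $a_i'^T$ denote the rows of $F$ and $A'$, and let $b_j'$ denote the columns of $B'$.

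{\bf The second step.} Condition on $\Omega$ and on any random bits used in the first step. This fixes $F$, $\I$, and $Z:=V_\I^T\Omega$. The matrix $Z$ is nonsingular by (\ref{eqdet}). The conditioning does not change the distribution of $\Gamma_\perp:=\Gamma(I-W_0W_0^T)$.

Let the $k\le r$ columns of $Q_0$ form an orthonormal basis of the range of $(I-W_0W_0^T)W_*$. Then
$$W_*=W_0P+Q_0Q,\qquad\rank(Q)=k,\qquad P^TP+Q^TQ=I_r,$$
and consequently
$$H':=V_\I^T\Gamma W_*=ZP+NQ\quad{\rm for}\quad N:=V_\I^T\Gamma_\perp Q_0.$$
Lemma \ref{lepart} applies conditionally. In particular we can define
$$F':=B-W_*H'^{-1}V_\I^T\Gamma B=B'-W_*H'^{-1}V_\I^T\Gamma B'.$$
The matrices $V_\I^T\Gamma B$ and $M_{\I,:}$ have the same row space, and so $F$ and $F'$ satisfy the assumptions of Lemma \ref{leup}.

Since $F\Omega=0$, we have $F\Gamma=F\Gamma_\perp$ and $F\Gamma W_*=F\Gamma_\perp Q_0Q$. Therefore
\begin{equation}\label{eqentry}
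(F\Gamma F')_{i,j}=f_i^T\Gamma_\perp b_j'-(f_i^T\Gamma_\perp Q_0)\,(QH'^{-1})\,(ZW_0^Tb_j'+V_\I^T\Gamma_\perp b_j').
\end{equation}
Thus $H'^{-1}$ enters only through the product bounded in Lemma \ref{lepart}.

{\bf Probability estimates.} By claim (ii) of Thm. \ref{thgauss} and Lemma \ref{lepart}, each of the bounds
\begin{equation}\label{eqinv}
\|H_+^{-1}\|_2\le s,\qquad\|H^{-1}\|_2\le s,\qquad\|QH'^{-1}\|_2\le s
\end{equation}
fails with a probability at most $\delta/6$. Next consider the bounds
\begin{equation}\label{eqn1}
|a_i'^T\Omega|\le\theta\alpha,\qquad\|V_{\I'}^T\Gamma W_{\J'}\|_2\le\theta,
\end{equation}
\begin{equation}\label{eqn2}
|f_i^T\Gamma_\perp b_j'|\le\theta|f_i|\beta,\quad|f_i^T\Gamma_\perp Q_0|\le\theta|f_i|,\quad|V_\I^T\Gamma_\perp b_j'|\le\theta\beta,\quad\|N\|_2\le\theta,
\end{equation}
for all $i$ and $j$ and for all sets $\I'$ of $r$ independent rows of $A$ and $\J'$ of $r$ independent columns of $B$. There are at most $5(mn)^r$ of them. After scaling, each concerns the sum of a matrix of norm at most $\mu$ and a Gaussian matrix with at most $r$ rows and columns, the latter possibly multiplied by a factor less than 1. This is true unconditionally for (\ref{eqn1}) and under our conditioning for (\ref{eqn2}). By claim (i) of Thm. \ref{thgauss}, each bound fails with a probability at most $\delta/(10(mn)^r)$. Hence (\ref{eqinv})--(\ref{eqn2}) hold together with a probability at least $1-\delta$.

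{\bf The error bound.} On this event $\|Z\|_2\le\theta$ and $|f_i|\le\alpha(1+\theta s)\le2\alpha\theta s$. By (\ref{eqentry}),
$$\|F\Gamma F'\|_{\max}\le2\alpha\theta s\cdot\beta(\theta+2\theta^2s)\le6\alpha\beta\,\theta^3s^2.$$
Combine this bound with Lemmas \ref{leup} and \ref{lelow}.
\end{proof}

In practice one often continues the iterations as long as exchanges of rows or columns increase the volume of the generator.

\begin{corollary}\label{coall}
Write $\gamma:=(3h^2r\theta^2s^2)^r$. On the event (\ref{eqinv})--(\ref{eqn2}), every generator whose volume is at least that of $M_{\I,\J}$ defines a cross approximation with entrywise error at most $\gamma(r+1)^2\tau_{\max}(M)$. If $h>1$ and every further exchange increases the volume by a factor of at least $h$, then there are at most $\log_h\gamma$ further exchanges.
\end{corollary}

\begin{proof}
In view of Thm. \ref{thvol}, it suffices to bound all $r\times r$ minors by $\gamma|\det M_{\I,\J}|$. By (\ref{eqdet}) and (\ref{eqn1}) they are at most $\theta^rv_*$, where $v_*:=\vol(A_{\I_*,:})\vol(B_{:,\J_*})$. Dominance and Hadamard's inequality give
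$$|\det M_{\I_*,\J_0}|\le(h\sqrt r)^r|\det M_{\I,\J_0}|,\qquad|\det M_{\I,\J_*}|\le(h\sqrt r)^r|\det M_{\I,\J}|.$$
Substitute (\ref{eqdet}) and the bound $|\det H|\ge s^{-r}$ to obtain
$$|\det M_{\I,\J}|\ge(h^2rs)^{-r}\,v_*\,|\det H'|/|\det Z|.$$
Now write
$$X:=\begin{pmatrix}Z/\theta&0\\0&I_k\end{pmatrix}\begin{pmatrix}P\\Q\end{pmatrix},\quad{\rm so~that}\quad XH'^{-1}=\begin{pmatrix}(I_r-NQH'^{-1})/\theta\\QH'^{-1}\end{pmatrix}.$$
The first factor of $X$ has norm at most 1 and the second has orthonormal columns, and so $\vol(X)\ge\theta^{-r}|\det Z|$ by interlacing. Also $\|XH'^{-1}\|_2\le3s$, and so $\vol(X)\le(3s)^r|\det H'|$. Hence $|\det H'|/|\det Z|\ge(3\theta s)^{-r}$, as required.
\end{proof}

\begin{remark}\label{reinexact}
Suppose that we only know $M+E$ and that $\I$ is $h$-dominant in $(M+E)_{:,\J_0}$, with the interpolation matrix $T$. Then
$$M_{:,\J_0}M_{\I,\J_0}^{-1}-T=(TE_{\I,\J_0}-E_{:,\J_0})M_{\I,\J_0}^{-1}.$$
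Hence $\I$ is $(h+1)$-dominant in $M_{:,\J_0}$ if $(1+hr)\sqrt r\,\|E\|_{\max}\|M_{\I,\J_0}^{-1}\|_2\le1$, and similarly for $\J$. Thus an ill-conditioned start does not affect our error bound, but it does call for a higher precision.
\end{remark}

\subsection{Near-optimal output errors of {\em C-A} with oversampling}

Next we prove that any sufficiently large admissible set of columns reveals the importance of every row of $M$.

\begin{theorem}\label{thlev}
Under Assumption \ref{assmp} let $l=|\J_0|\ge c_0(r+\mu^2+\ln(m/\delta))$ for a sufficiently large $c_0$. Then, with a probability at least $1-\delta$, the leverage scores $w_i$ of $M_{:,\J_0}$ satisfy
$$\ell_i\big(M,\tau_F^2(M)/r\big)\le4w_i\quad{\rm for}~i=1,\dots,m.$$
\end{theorem}

\begin{proof}
If $\rank(M)\le l$, then the $w_i$ are the leverage scores of $M$ itself, and the claim is clear. Otherwise $A$ and $B$ have ranks exceeding $l$, and $M_{:,\J_0}$ has the same range as $A\Omega$, where $\Omega:=\Gamma W_{\J_0}$ has $l$ columns.

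Write $t:=\sqrt{2\ln((2m+2)/\delta)}$, $k:=l/(8c_1)^2$, and $k':=k/(8c_1)^2$. For a large $c_0$,
\begin{equation}\label{eqpar}
c_1\sqrt{k+1}+\mu+t+1\le\frac{\sqrt l}2,\qquad c_1\sqrt{k'}+\mu+t+1\le\frac{\sqrt k}2,\qquad k'\ge18r.
\end{equation}
Define $a,b>0$ by the equations $d(A,a)=k$ and $d(B,b)=k'$, and write $\lambda:=kab$. We prove that
$${\rm(i)}~\ell_i(A,a)\le2w_i,\qquad{\rm(ii)}~\ell_i(M,\lambda)\le2\ell_i(A,a),\qquad{\rm(iii)}~\lambda\le\tau_F^2(M)/r.$$
These claims imply the theorem. We use $2m+2$ events, each failing with a probability at most $\exp(-t^2/2)=\delta/(2m+2)$.

{\bf Claim (i)} ($m$ events). Let $a_i^T$ be the $i$th row of $A$. We can assume that $\ell:=\ell_i(A,a)>0$. Append the row $a_i^T/\sqrt\ell$ to $A$ to obtain $\tilde A$. By interlacing, $d(\tilde A,a)\le k+1$. Apply Lemma \ref{ledev} to $\Gamma^T$, $X=W_{\J_0}^T$, and $Y=\tilde A^T(\tilde A\tilde A^T+aI)^{-1/2}$. Here $\|X\|_F^2=l$ and $\|Y\|_F^2\le k+1$, and so (\ref{eqpar}) gives
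\begin{equation}\label{eqnull}
|\Omega^TYy|\ge\sqrt l\,\big(|Yy|-|y|/2\big)\quad{\rm for~all}~y.
\end{equation}
Let $z$ be the orthogonal projection of $e_i$ onto the range of $A\Omega$ and write $v:=A^T(e_i-z)$. Then $|z|^2=w_i$ and $\Omega^Tv=0$. Moreover, $v=\tilde A^Tu$ for $u^T:=(-z^T,\sqrt\ell)$. Choose $y:=(\tilde A\tilde A^T+aI)^{1/2}u$, so that $Yy=v$ and $|y|^2=|v|^2+a(w_i+\ell)$. By (\ref{eqnull}), $4|v|^2\le|y|^2$, that is, $|v|^2/a\le(w_i+\ell)/3$. Now (\ref{eqridge}) gives $\ell\le w_i+(w_i+\ell)/3$, and hence $\ell\le2w_i$.

{\bf Claim (ii)} ($m+1$ events). Now write
$$X:=A(A^TA+aI)^{-1/2},\quad D:=(B^TB+bI)^{-1/2},\quad Y:=BD,\quad N:=\sqrt a\,X\Gamma B.$$
Then $\|X\|_F^2=k$, $\|Y\|_F^2=k'$, and $|Yy|^2+b|Dy|^2=|y|^2$. Also $N^TN\preceq M^TM$ because $aX^TX\preceq A^TA$.

By Lemma \ref{ledev} and (\ref{eqpar}), the numbers $|X\Gamma Yy|/\sqrt k$ and $|Yy|$ differ by at most $|y|/2$ for all $y$. The triangle inequality in the plane shows that $(|X\Gamma Yy|^2/k+b|Dy|^2)^{1/2}$ lies between $|y|/2$ and $3|y|/2$. Equivalently,
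\begin{equation}\label{eqspec}
\frac4{9ka}D^2\preceq(N^TN+\lambda I)^{-1}\preceq\frac4{ka}D^2.
\end{equation}
The upper bound also holds for $(M^TM+\lambda I)^{-1}$.

Let $z$ attain the minimum (\ref{eqridge}) for $\ell_i(A,a)$ and write $v:=a_i-A^Tz$. These two vectors are constant. By claim (iii) of Thm. \ref{thgauss} and (\ref{eqpar}), we can assume that
$$|Y^T\Gamma^Tv|\le(\sqrt{k'}+t+\mu)|v|\le\sqrt k\,|v|/2.$$
The transposed $i$th row of $M$ equals $M^Tz+B^T\Gamma^Tv$. Multiply it by $(M^TM+\lambda I)^{-1/2}$ and obtain
$$\sqrt{\ell_i(M,\lambda)}\le|z|+\frac2{\sqrt{ka}}|Y^T\Gamma^Tv|\le|z|+\frac{|v|}{\sqrt a}\le\sqrt{2\ell_i(A,a)}.$$

{\bf Claim (iii)} (one event). The function $\|XGY\|_F$ of $G$ is 1-Lipschitz and has second moment $kk'$, while $\|X\Gamma_0Y\|_F\le\mu\sqrt{k'}$. By claim (iii) of Thm. \ref{thgauss} and (\ref{eqpar}), we can assume that
$$\|X\Gamma Y\|_F\ge\sqrt{kk'}-1-t-\mu\sqrt{k'}\ge\sqrt{kk'}/2.$$
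The lower bound in (\ref{eqspec}) yields
$$d(M,\lambda)\ge d(N,\lambda)=\tr\big(N(N^TN+\lambda I)^{-1}N^T\big)\ge\frac4{9k}\|X\Gamma Y\|_F^2\ge\frac{k'}9\ge2r.$$
The claim follows because $d(M,\lambda)\le r+\tau_F^2(M)/\lambda$.
\end{proof}

\begin{theorem}\label{threl} {\rm [Errors of Alg. \ref{algover}.]}
Under the assumptions of Thm. \ref{thlev} let $0<\eta\le1/4$ and, for $c_2$ of Thm. \ref{thsample}, let
$$k_1=\lceil4c_2\,l\,\eta^{-2}\ln(r/\delta)\rceil,\qquad k_2=\lceil8r\ln(r/\delta)+4r/(\delta\eta)\rceil.$$
Then, with a probability at least $1-4\delta$, the output of Alg. \ref{algover} satisfies
$$\|M-XZ^T\|_F\le(1+2\eta)\,\tau_F(M).$$
\end{theorem}

\begin{proof}
Fix a matrix $M$ that satisfies the conclusion of Thm. \ref{thlev}. Then $4lp_i\ge\ell_i(M,\tau_F^2(M)/r)$ for all $i$, and so claim (i) of Thm. \ref{thsample} applies to the sample drawn at step 2. The projector $ZZ^T$ is optimal for that sample. Compare it with an optimal projector for $M$ and obtain
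$$\|M-MZZ^T\|_F^2\le\frac{1+\eta}{1-\eta}\,\tau_F^2(M).$$
By claim (ii) of Thm. \ref{thsample}, step 3 increases the squared error by at most a factor of $1+\eta$. Finally, $(1+\eta)^2/(1-\eta)\le(1+2\eta)^2$, and the probabilities of failure sum to at most $4\delta$.
\end{proof}

\subsection{Convergence of randomized {\em C-A} iterations}

\begin{theorem}\label{thmix} {\rm [Errors and convergence of Alg. \ref{algrand}.]}
Under Assumption \ref{assmp} write $t_0:=(\zeta/\delta)^c$, for $\zeta$ of (\ref{eqzeta}) and a sufficiently large $c$. With a probability at least $1-\delta$ the matrix $M$ has the following two properties, where the remaining randomness is that of Alg. \ref{algrand}.

(i) For every $t\ge1$,
$$\prob\{\|M-M^{\I_t,\J_t}\|_F>t_0\,\tau_F(M)\}\le\delta.$$

(ii) For every $t\ge t_0$, the distribution of $(\I_t,\J_t)$ is within the total variation distance $\delta$ from the distribution $\pi$ of Thm. \ref{thvol}. Hence, for all $x>0$,
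$$\prob\{\|M-M^{\I_t,\J_t}\|_F>x(r+1)\,\tau_F(M)\}\le x^{-2}+\delta.$$
\end{theorem}

\begin{proof}
Only sets of independent rows of $A$ and independent columns of $B$ can be drawn. Let $u_\I$ and $v_\J$ be the probability distributions on these sets that are proportional to $\vol^2(A_{\I,:})$ and $\vol^2(B_{:,\J})$. Define the determinant averages
$$D_{\I,\bullet}:=\sum_\J v_\J D_{\I,\J},\qquad D_{\bullet,\J}:=\sum_\I u_\I D_{\I,\J},\qquad\bar D:=\sum_\I u_\I D_{\I,\bullet}.$$
By (\ref{eqdet}), $\pi(\I,\J)=u_\I v_\J D_{\I,\J}/\bar D$. Its marginals are $\pi_1(\I)=u_\I D_{\I,\bullet}/\bar D$ and $\pi_2(\J)=v_\J D_{\bullet,\J}/\bar D$. The two steps of a loop draw from its conditional distributions, and so they map $\pi_2$ to $\pi_1$ and $\pi_1$ to $\pi_2$. In particular, step 1 moves from $\J$ to $\I$ with the probability $u_\I D_{\I,\J}/D_{\bullet,\J}$.

{\bf A likely event for $M$.} For $\Lambda$ and $\phi$ of Lemma \ref{lemom} write $z:=(\delta/5)^4/\Lambda$. Define $K$ and then $L$ by
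$$\frac{5\phi(K)}{\delta z}=\frac\delta3,\qquad\Big(1+\frac K{z^2}\Big)\frac{5\phi(L)}{\delta z}=\frac\delta3.$$
The numbers $1/z$, $K$, and $L$ exceed 1 and are bounded by fixed powers of $\zeta/\delta\ge4$. Call a pair $(\I,\J)$ {\em exceptional} if $D_{\bullet,\J}>LD_{\I,\J}$, and write
$$\omega(\J):=\sum_{\I:~(\I,\J)~{\rm exceptional}}u_\I,\qquad
\xi:=\sum_\I u_\I D_{\I,\J_0}{\bf 1}\{D_{\I,\J_0}>KD_{\I,\bullet}\}.$$
By Lemma \ref{lemom} and Markov's inequality, each of the five bounds
$$D_{\bullet,\J_0}\ge z,\quad\bar D\ge z,\quad\bar D\le\frac1z,\quad\xi\le\frac{5\phi(K)}\delta,\quad\sum_\J v_\J D_{\bullet,\J}\,\omega(\J)\le\frac{5\phi(L)}\delta$$
fails with a probability at most $\delta/5$. Fix a matrix $M$ for which they all hold.

{\bf Claim (i).} Split the distribution of $\I_1$ according to whether $D_{\I,\J_0}\le KD_{\I,\bullet}$. The first part is at most $(K\bar D/D_{\bullet,\J_0})\pi_1\le(K/z^2)\pi_1$. The second has mass $\xi/D_{\bullet,\J_0}\le\delta/3$. The steps of the algorithm preserve such a splitting. Therefore, for every $t\ge1$ and every function $f$ with values in $[0,1]$,
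\begin{equation}\label{eqwarm}
\E f(\I_t,\J_t)\le\frac K{z^2}\,\E_\pi f+\frac\delta3.
\end{equation}
By Thm. \ref{thvol} and Markov's inequality, the probability in claim (i) is at most $K(r+1)^2/(zt_0)^2+\delta/3$. This is at most $\delta$ for a large $c$.

{\bf Claim (ii).} Let $\Delta_t$ be the total variation distance from the distribution of $(\I_t,\J_t)$ to $\pi$. It equals the distance from the distribution of $\I_t$ to $\pi_1$. Let $\nu$ be the distribution of $\J_t$ and write $\nu-\pi_2=\nu^+-\nu^-$, where $\nu^+\le\nu$ and $\nu^-\le\pi_2$ are the positive and negative parts. They have a common mass $\Delta\le\Delta_t$. By (\ref{eqwarm}) and the definition of $L$,
$$\sum_\J\big(\nu^+(\J)+\nu^-(\J)\big)\omega(\J)\le\Big(1+\frac K{z^2}\Big)\sum_\J\pi_2(\J)\omega(\J)+\frac\delta3\le\frac{2\delta}3.$$
Step 1 moves from $\J$ to $\I$ with a probability at least $u_\I/L$ unless the pair is exceptional. Thus the images of both $\nu^+$ and $\nu^-$ assign to $\I$ a mass of at least
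$$\frac{u_\I}L\Big(\Delta-\sum_{\J:~(\I,\J)~{\rm exceptional}}\big(\nu^+(\J)+\nu^-(\J)\big)\Big).$$
Sum over $\I$ and deduce that a mass of at least $(\Delta-2\delta/3)/L$ cancels in the difference of the two images. Consequently
$$\Delta_{t+1}\le\Big(1-\frac1L\Big)\Delta+\frac{2\delta}{3L}\le\Big(1-\frac1L\Big)\Delta_t+\frac{2\delta}{3L}.$$
Hence $\Delta_t\le(1-1/L)^{t-1}+2\delta/3\le\delta$ for $t\ge1+L\ln(3/\delta)$. The error bound follows from Thm. \ref{thvol} and Markov's inequality.
\end{proof}

\bigskip
\noindent{\bf\Large Appendix}
\appendix

\section{Known estimates for Gaussian matrices}\label{sgauss}

\begin{theorem}\label{thgauss}
Let $G$ be a $p\times q$ Gaussian matrix, $t\ge0$, and $x>0$.

(i) {\rm \cite[Thm. II.7]{DS01}.} $\prob\{\|G\|_2>\sqrt p+\sqrt q+t\}\le\exp(-t^2/2)$.

(ii) {\rm \cite[Thm. 3.3]{SST06}.} If $p=q$, then $\prob\{\|(N+G)^{-1}\|_2\ge x\}\le2.35\sqrt p/x$ for every constant matrix $N$.

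(iii) {\rm (See \cite{BLM13}.)} Let $f$ be 1-Lipschitz under the Frobenius norm. Then $f(G)$ has variance at most 1, and each of the events $f(G)>\E f(G)+t$ and $f(G)<\E f(G)-t$ has a probability at most $\exp(-t^2/2)$.

(iv) {\rm \cite[Thm. 11.1.5]{V18}.} There is an absolute constant $c_1\ge1$ with the following property. Let $f$ be a seminorm on $\R^p$ such that $f(z)\le|z|$, let $T\subset\R^q$ be bounded, and let $g\in\R^q$ be Gaussian. Then
$$\E\sup_{y\in T}|f(Gy)-\E f(Gy)|\le c_1\,\E\sup_{y\in T}|g^Ty|.$$
\end{theorem}

\section{The error bounds for sampling algorithms}\label{ssample}

\begin{theorem}\label{thsample}
Let $M$ be a constant matrix, $\rank(M)>r$, $0<\eta<1$, and $0<\delta\le1/2$.

(i) {\rm \cite[Thm. 6]{CMM17}.} Let probabilities $p_i$ and a number $\kappa$ satisfy $\kappa p_i\ge\ell_i(M,\tau_F^2(M)/r)$ for all $i$. Draw and scale $k_1\ge c_2\kappa\eta^{-2}\ln(r/\delta)$ rows as at step 2 of Alg. \ref{algover}, for a sufficiently large $c_2$, and call the sample $R$. With a probability at least $1-\delta$, all orthogonal projectors $P$ of rank $r$ satisfy
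$$(1-\eta)\|M-MP\|_F^2\le\|R-RP\|_F^2\le(1+\eta)\|M-MP\|_F^2.$$

(ii) {\rm (Cf. \cite{DMM08}.)} Let a constant matrix $Z\in\R^{n\times r}$ have orthonormal columns and let $k_2\ge8r\ln(r/\delta)+4r/(\delta\eta)$. With a probability at least $1-2\delta$, step 3 of Alg. \ref{algover} outputs $X$ such that
$$\|M-XZ^T\|_F^2\le(1+\eta)\|M-MZZ^T\|_F^2.$$
\end{theorem}

\begin{proof}
We recall the standard argument for claim (ii). Write $E:=M-MZZ^T$. The matrix Chernoff bound \cite{T12} gives $Z^TSS^TZ\succeq I_r/2$ except with a probability at most $r\exp(-k_2/(8r))\le\delta$. In that case $X-MZ=ESS^TZ(Z^TSS^TZ)^{-1}$, and so
$$\|M-XZ^T\|_F^2\le\|E\|_F^2+4\|ESS^TZ\|_F^2.$$
The matrix $ESS^TZ$ is an average of $k_2$ independent terms with the mean $EZ=0$, whence $\E\|ESS^TZ\|_F^2\le r\|E\|_F^2/k_2$. Apply Markov's inequality.
\end{proof}

\section{Small families of hard core-Gaussian inputs}\label{shard}

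In these examples $r=1$ and the factors $A$ and $B$ are nonsingular, so that every initial set is admissible.

\begin{example}\label{exfixed} {\rm [Sampling fixed in advance fails.]}
Let $\mu=0$ and let $A$ and $B$ be diagonal, with all diagonal entries equal to $t>0$ except for $a_{i,i}=b_{j,j}=1$. As $t\to0$, the matrix $M$ tends to $g_{i,j}e_ie_j^T$, and so its optimal errors tend to 0. The entry $m_{i,j}=g_{i,j}$ is independent of all other entries. An algorithm that does not read it errs there by at least $0.1$ with a probability exceeding $0.9$. If $o(mn)$ positions are chosen in advance, even at random, then some position $(i,j)$ is missed with a probability $1-o(1)$. The bounds of Sec. \ref{sdual}, in contrast, are uniform in $i$, $j$, and $t$.
\end{example}

\begin{example}\label{exstuck} {\rm [Classical C-A can lose a factor of order $\mu^2$.]}
Apply (\ref{eqsmooth}) to $M_0=\diag(1,\mu^2/100)$ with $\mu=1/\epsilon\ge30$. With a probability exceeding $0.98$ all four entries of $G$ lie in $[-3,3]$. Then $0.9\le m_{1,1}\le1.1$, $|m_{1,2}|,|m_{2,1}|\le0.3$, and $m_{2,2}\ge0.009\mu^2$. For $h=1$ and $\J_0=\{1\}$ the iterations stay at the generator $m_{1,1}$ forever. Their error is $|\det M|/m_{1,1}$, whereas the generator $m_{2,2}$ yields the error $|\det M|/m_{2,2}$. The ratio exceeds $\mu^2/125$.
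\end{example}

\begin{example}\label{exneedle} {\rm [Every algorithm needs order of $\mu$ rows and columns.]}
This is a noisy version of the hard family of \cite{LPSZ}. Let $A=B=I_n$, $n\ge3$, $\mu=10n$, and $M=\mu e_ie_j^T+G$ for a uniformly random position $(i,j)$. Then $\tau_F(M)\le\|G\|_F\le2n$ except with a probability at most $\exp(-n^2/2)$.

Consider an adaptive algorithm that reads at most $n^2/4$ entries. Its runs on $G$ and on $M$ coincide with a probability at least $3/4$. Given $G$, the $n^2$ possible inputs lie at the distances $\sqrt2\mu>8n$ from each other, and so at most one of them is within $4n$ from the output on $G$. Hence the error is within a factor of 2 from optimal with a probability at most $1/4+n^{-2}+\exp(-n^2/2)<1/2$. In particular $\mu/40$ rows and columns do not suffice.
\end{example}

\end{document}
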